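\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=0.5ex,topsep=1ex,parsep=0pt,label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Gq}{\mathrm{Gq}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\varLambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Geodesics on Generalized Quadratic Matrix Manifolds:\\ Integrability and Its Obstructions}
\author{Claude}
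\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the geodesic flow of $\Gq(P,Q)=\{X\in\R^{n\times p}:X^\top QX=P\}$ under the canonical-like metric is integrable.
The answer covers every admissible pair and does not depend on the parameter of the metric.
The flow is completely integrable if $p=1$, if $p=n$, if $Q$ is a multiple of the identity, or if $(n,p)=(3,2)$, $P$ is a multiple of the identity, and $Q$ has a repeated eigenvalue.
In every other case it has no complete system of meromorphic first integrals and symmetries.
This includes all symplectic Stiefel manifolds with $p<n$, on which we also show that the metric is incomplete and that the exponential map cannot be written with matrix exponentials and quadratures.
The quotient behaves differently.
For every admissible pair $(I_p,Q)$, the geodesic flow of $\Gq(I_p,Q)/\mathrm{O}(p)$ is Liouville integrable, with first integrals obtained from the characteristic polynomial of an explicit quadratic matrix polynomial.
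\end{abstract}

\section{Introduction}\label{sec:intro}

Fix nonsingular real matrices $P$ and $Q$ of orders $p\le n$ with $P^\top=\varrho P$ and $Q^\top=\varrho Q$ for a common sign $\varrho$.
The pair is \emph{admissible} when
\[
\Gq(P,Q)=\{X\in\R^{n\times p}:X^\top QX=P\}
\]
is nonempty.
Peng and Gao~\cite{PG} treat these manifolds as one family, which contains the Stiefel manifold and its generalized, indefinite, and symplectic versions.
They equip it with the canonical-like metric
\begin{equation}\label{eq:metric}
g^\beta_X(Z,Z)=\beta\|X^\top QZ\|_{\mathrm F}^2+\|(I_n-XX^\dagger)Z\|_{\mathrm F}^2,\qquad \beta>0,
\end{equation}
and obtain closed forms for the projection, the gradient, the Hessian, and the connection.

The geodesics are missing from this list.
On the Stiefel manifold they are products of matrix exponentials~\cite{EAS,HML}, and algorithms for distances, interpolation, and averaging start from these formulas.
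No counterpart has been found for~\eqref{eq:metric} on the symplectic Stiefel manifold~\cite{GSAS}, on the indefinite Stiefel manifold~\cite{TAOS}, or on $\Gq(P,Q)$~\cite{PG}.
All three works use quasi-geodesics in their place.
We ask whether this replacement is forced.
Since even the geodesics of an ellipsoid are not elementary, we ask the question in its classical form: does the geodesic flow have enough first integrals to be solved by quadratures and their inversion?

Two features make the question delicate.
First, the edges of the family are integrable.
The cases $p=1$, $Q=I_n$, and $p=n$ turn out to be the systems of Braden, Manakov, and Bloch--Iserles, which suggests that the whole family might be integrable.
Second, the pairs used in practice, such as $(J_p,J_n)$, have highly repeated eigenvalues.
A theorem for generic pairs would say nothing about them.

The results are the following.
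\begin{enumerate}
\item We classify the integrable cases among all admissible pairs and all $\beta$ (Theorem~\ref{thm:main}).
They are the three edges above and one family of three-dimensional manifolds.
\item We prove that the geodesic flow of the quotient $\Gq(I_p,Q)/\mathrm{O}(p)$ is Liouville integrable for every $Q$ and every $p$ (Theorem~\ref{thm:quotient}).
The horizontal geodesics of $\Gq(I_p,Q)$ thus project to an integrable flow even when the full flow is not integrable.
The geometry of the quotient is among the open directions of~\cite{PG}.
\item For every skew-symmetric pair with $p<n$, we exhibit a real geodesic that escapes to infinity in finite time and whose Jacobi fields cannot all be expressed by quadratures (Corollary~\ref{cor:exp}).
\end{enumerate}

Section~\ref{sec:prelim} collects the tools.
Section~\ref{sec:flow} writes the geodesic equation as a polynomial system and states the classification.
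Section~\ref{sec:integrable} treats the quotient and the integrable cases.
Sections~\ref{sec:nonscalar} and~\ref{sec:scalar} prove nonintegrability, and Section~\ref{sec:conclusion} discusses what remains.

\subsection{Existing Results on Stiefel-Type Geodesics}

Table~\ref{tab:known} lists the closest results.
Integrable geodesic flows on Grassmann and Stiefel manifolds have been built from the action of $\mathrm{O}(n)$ by Thimm~\cite{Thimm}, by Fedorov and Jovanovi\'c~\cite{FJ}, and by Dragovi\'c, Gaji\'c, and Jovanovi\'c~\cite{DGJ}.
Bloch, Crouch, and Sanyal~\cite{BCS} studied a family of constant weighted metrics that also joins a quadric to a rigid body.
Bendokat and Zimmermann~\cite{BZ} obtained closed-form geodesics on the symplectic Stiefel manifold for metrics other than~\eqref{eq:metric}.
Wang and Lim~\cite{WL} used differential Galois theory to exclude a closed form for the Stiefel geodesic between two given points.
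The initial value problem has a closed form in their setting, whereas here it is the initial value problem that is obstructed.

Our obstructions use the monodromy method of Ziglin~\cite{Ziglin} and Morales-Ruiz and Ramis~\cite{MR}, in the version of Ayoul and Zung~\cite{AZ}.
The matrix polynomial of Theorem~\ref{thm:quotient} has the form of Sklyanin's boundary monodromy matrix~\cite{Sklyanin}.
The commutativity of its invariants is a classical analogue of that of the Bethe subalgebras of twisted Yangians~\cite{NO}, and we include a direct proof.

\begin{table}[htb]
\centering\small
\caption{Geodesics of the canonical-like metric.}\label{tab:known}
\begin{tabular}{@{}lll@{}}
\toprule
Refs & Case & Geodesic flow\\
\midrule
\cite{EAS,HML} & $P=I_p$, $Q=I_n$ & closed form\\
\cite{Braden} & $p=1$ & Braden system, after a change of time\\
\cite{Manakov,DGJ,Mykytyuk} & $Q=I_n$, or $p=n$ and $\varrho=+1$ & Manakov system (Section~\ref{sec:four})\\
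\cite{BBIMR} & $p=n$ and $\varrho=-1$ & Bloch--Iserles system (Section~\ref{sec:four})\\
\cite{GSAS,TAOS,PG} & other pairs & replaced by quasi-geodesics\\
\midrule
this work & all admissible pairs & integrable cases classified\\
this work & $\Gq(I_p,Q)/\mathrm{O}(p)$ & Liouville integrable\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

We assume $n\ge2$.
A matrix is \emph{scalar} if it is a multiple of the identity, and $\oplus$ forms block-diagonal matrices.
The standard symplectic matrix of order $m$ is $J_m$, so that $J_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and $J=J_2^\top$.
For complex vectors, $x\cdot y=x^\top y$ involves no conjugation.
In dimension two, $x\wedge y=(Jx)\cdot y$, and
\begin{equation}\label{eq:plane}
(z\cdot z)\,x\wedge y=(x\cdot z)\,z\wedge y+(x\wedge z)\,z\cdot y .
\end{equation}
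A group is \emph{virtually} abelian or solvable if a subgroup of finite index is.
We use two standard facts about a subgroup of $\mathrm{GL}(k,\CC)$, both obtained from the identity component of its Zariski closure.
If it is virtually solvable, then a subgroup of finite index has a common eigenvector.
If its commutator subgroup is virtually solvable, then so is the group.

\subsection{Integrability and Monodromy}

Let $H$ be a nonconstant regular function on a smooth irreducible complex symplectic variety $\mathcal T$, with Hamiltonian vector field $\mathsf X_H$.
A variety with several components is treated one component at a time.

\begin{definition}\label{def:int}
The flow of $H$ is \emph{completely integrable} if there are fields $\mathcal Z\subseteq\mathcal F$ of rational functions such that $H\in\mathcal Z$, $\{\mathcal Z,\mathcal F\}=0$, and their transcendence degrees add up to $\dim\mathcal T$.
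It is \emph{weakly integrable} if, for some $k$, there are commuting and generically independent meromorphic vector fields $\mathsf X_1=\mathsf X_H,\mathsf X_2,\dots,\mathsf X_k$ with $\dim\mathcal T-k$ independent meromorphic common first integrals.
\end{definition}

Liouville integrability is the case $\mathcal Z=\mathcal F$.
Complete integrability implies weak integrability, by taking the Hamiltonian vector fields of a transcendence basis of $\mathcal Z$ that contains $H$.
The next lemma is a form of Ziglin's lemma on leading terms~\cite{Ziglin}.

\begin{lemma}\label{lem:limit}
Let $H_\eps$ and generators of $\mathcal Z$ and $\mathcal F$ depend rationally on a parameter $\eps$ and give complete integrability for generic $\eps$.
If $H_0$ is defined and nonconstant, then its flow is completely integrable.
The property $\mathcal Z=\mathcal F$ passes to the limit.
\end{lemma}

\begin{proof}
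Let $K=\CC(\mathcal T)$.
For a field $\CC(\eps)\subseteq\mathcal L\subseteq K(\eps)$, let $\bar{\mathcal L}\subseteq K$ be the field of values at $\eps=0$ of those elements that are finite there.
Elements of $K$ that are algebraically independent over $\bar{\mathcal L}$ are so over $\mathcal L$, since a relation can be divided by its coefficient of lowest order in $\eps$ and then evaluated at $0$.
Hence the transcendence degree of $\bar{\mathcal L}$ over $\CC$ is at least that of $\mathcal L$ over $\CC(\eps)$.
Apply this to $\mathcal Z$ and $\mathcal F$.
The limit fields Poisson commute, so their degrees add up to at most $\dim\mathcal T$, and equality follows.
\end{proof}

Let $z(t)$ be a nonconstant solution.
A \emph{return path} is a path in the complex $t$-plane, starting at $0$, along which $z$ can be continued and ends at $z(0)$.
The linearized flow along a return path is an automorphism of the tangent space at $z(0)$.
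These automorphisms form the \emph{monodromy group} of $z$.
It lies in the differential Galois group of the linearized equation, which is virtually abelian for a weakly integrable flow~\cite[Thm.~1]{AZ}.
This gives the following criterion.

\begin{lemma}\label{lem:AZ}
If a flow is weakly integrable, then the monodromy group of every nonconstant solution is virtually abelian.
\end{lemma}

We also need a variant of the Fuchs relation.

\begin{lemma}\label{lem:residue}
Let $\mathcal E$ be a compact Riemann surface, $S\subset\mathcal E$ a finite set, and $\mathcal W\ne0$ a finite-dimensional space of multivalued holomorphic functions on $\mathcal E\setminus S$ that is invariant under monodromy.
Suppose that, in a local coordinate $t$ at each $s\in S$, every element of $\mathcal W$ is a finite sum of terms $t^k(\log t)^jf(t)$ with $f$ holomorphic and $k$ in a finite set $K_s$.
Suppose also that a $\QQ$-linear map $\chi:\CC\to\R$ with $\chi(1)=1$ is nonnegative on every $K_s$ and positive on at least one $K_s$.
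Then the monodromy group of $\mathcal W$ is not virtually solvable.
\end{lemma}

\begin{proof}
Otherwise some $w\neq0$ in $\mathcal W$ is an eigenvector of a subgroup of finite index of $\pi_1(\mathcal E\setminus S)$.
On the corresponding branched cover, $\dd w/w$ is single-valued.
Near a point above $s$ with local coordinate $\tau$ and $t=\tau^e$, moderate growth gives $w=\tau^\mu f(\tau)$ with $f$ holomorphic and $f(0)\neq0$.
Comparing expansions gives $\mu\in e(K_s+\mathbb Z_{\ge0})$.
Thus $\dd w/w$ is meromorphic, with residue $\mu$ at this point and with nonnegative integer residues away from $S$.
The map $\chi$ is then positive on the sum of the residues, which contradicts the residue theorem.
\end{proof}

For a system $t\dot y=(R+O(t))y$, the entries of $y$ have such expansions with $K_s$ the spectrum of $R$.

\section{The Geodesic Flow of \texorpdfstring{$\Gq(P,Q)$}{Gq(P,Q)}}\label{sec:flow}

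This section removes the pseudoinverse from the geodesic equation, states the classification, and reduces its negative part to small matrices.

\subsection{A Polynomial Form of the Geodesic Equation}

We describe a velocity $\dot X$ by $V=(I_n-XX^\dagger)\dot X$ and $W=\beta X^\top Q\dot X$.
The triples that occur are the real points of
\[
\mathcal T=\{(X,V,W)\text{ complex}:X^\top QX=P,\ X^\top V=0,\ W^\top=-\varrho W\}.
\]
Indeed, the velocity is recovered as $\dot X=V+XB$, where we write
\[
C=X^\top QV,\qquad B=P^{-1}(W/\beta-C),\qquad \widetilde V=V-XP^{-1}C.
\]
The momentum $V+Q^\top XW$ identifies $\mathcal T$ with the complexified cotangent bundle, independently of $\beta$.
The energy is
\begin{equation}\label{eq:H}
H=\tfrac12\tr(V^\top V)+\tfrac1{2\beta}\tr(W^\top W).
\end{equation}

\begin{proposition}\label{prop:ode}
The geodesic equation of $g^\beta$ is
\begin{equation}\label{eq:ode}
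\begin{aligned}
\dot X&=V+XB,\\
\dot V&=-VB^\top-2Q^\top\widetilde VW-QXP^{-1}V^\top V,\\
\dot W&=\tfrac12\bigl[P^{-1},\,\varrho V^\top V-2W^2/\beta\bigr].
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The Lagrangian is the minimum over $B$ of $\frac12\|\dot X-XB\|_{\mathrm F}^2+\frac\beta2\|X^\top Q\dot X\|_{\mathrm F}^2$.
Its gradients in $\dot X$ and $X$ are $V+Q^\top XW$ and $-VB^\top-Q^\top\dot XW$.
The constraint contributes a force $Q^\top XS$ with $S^\top=\varrho S$.
The Euler--Lagrange equation is therefore
\[
\dot V=-VB^\top-2Q^\top\dot XW+Q^\top X(S-\dot W).
\]
Differentiating $X^\top V=0$ gives $\dot W-S=P^{-1}\varSigma$, where $\varSigma=\varrho V^\top V-2W^2/\beta$ is symmetric.
The map $A\mapsto(A-\varrho A^\top)/2$ fixes $\dot W$ and annihilates $S$, which yields the third equation.
Substituting $\dot X=\widetilde V+XP^{-1}W/\beta$ yields the second.
\end{proof}

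\subsection{The Classification}

Integrability of the geodesic flow refers to the system~\eqref{eq:ode} on $\mathcal T$.

\begin{theorem}\label{thm:main}
Let $(P,Q)$ be admissible and $\beta>0$.
The geodesic flow of $g^\beta$ on $\Gq(P,Q)$ is completely integrable in each of the following cases:
\begin{enumerate}
\item $p=1$;
\item $p=n$;
\item $Q$ is scalar;
\item $(n,p)=(3,2)$, $P$ is scalar, and $Q$ has a repeated eigenvalue.
\end{enumerate}
In every other case it is not weakly integrable.
\end{theorem}

The complex system~\eqref{eq:ode} makes sense without admissibility and for every real $\beta\ne0$.
We call $(P,Q)$ \emph{obstructed} if, for every such $\beta$, some solution has a monodromy group that is not virtually abelian.

\begin{lemma}\label{lem:reduce}
The property of being obstructed is preserved by orthogonal congruence of $P$ and of $Q$, and by multiplying $P$ and $Q$ by two nonzero real numbers.
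If $(P',Q')$ is obstructed, and $P''$ and $Q''$ are nonsingular, of the same symmetry type, and of orders $0\le p''\le n''$, then $(P'\oplus P'',Q'\oplus Q'')$ is obstructed.
\end{lemma}

\begin{proof}
Orthogonal changes of basis preserve~\eqref{eq:ode}.
The map $(X,V,W)\mapsto(\kappa X,\kappa V,W/\lambda)$ carries the system for $(P,Q,\beta)$ to the one for $(\lambda\kappa^2P,\lambda Q,\beta/(\lambda\kappa)^2)$, and $\kappa$ may be imaginary.
For the last claim, fix a complex $X''$ with $X''^\top Q''X''=P''$.
The points $(X'\oplus X'',V'\oplus0,W'\oplus0)$ form an invariant submanifold that carries the flow for $(P',Q')$.
Each monodromy group of the small system is the restriction of one of the large system to an invariant subspace.
\end{proof}

\section{Integrable Flows}\label{sec:integrable}

\subsection{The Quotient}

Let $P=I_p$ and $p<n$.
The group $\mathrm O(p)$ acts on $\Gq(I_p,Q)$ from the right by isometries.
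The quotient is the open subset of the Grassmann manifold formed by the subspaces on which $Q$ is positive definite.
The horizontal velocities are those with $W=0$, so the quotient metric does not depend on $\beta$.

A covector at $\mathrm{range}(X)$ is a matrix $V$ with $X^\top V=0$.
The matrix $\varXi=XV^\top$ does not depend on the basis $X$.
It is the momentum map of the action of $\mathrm{GL}(n)$ on the Grassmann manifold, because $\tr(V^\top AX)=\tr(A\varXi)$.
Hence, up to a sign convention, functions of $\varXi$ have the bracket $\{f,g\}=\tr(\varXi[\nabla f,\nabla g])$, where $\dd f=\tr(\nabla f\,\dd\varXi)$.
Since $X^\top QX=I_p$, the energy is $H=\frac12\tr(\varXi^\top Q\varXi)$.

\begin{theorem}\label{thm:quotient}
The geodesic flow of $\Gq(I_p,Q)/\mathrm O(p)$ has $p(n-p)$ independent commuting first integrals that are polynomials in $\varXi$.
The coefficients of $\det(zI_n-L(\lambda))$, where
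\[
L(\lambda)=(I_n-\lambda\varXi^\top)\,Q\,(I_n+\lambda\varXi),
\]
are commuting first integrals, and they contain $p(n-p)$ independent ones when the eigenvalues of $Q$ are simple.
\end{theorem}

\begin{proof}
\textit{Step 1: Commutativity.}
Put $T_\lambda=I_n+\lambda\varXi$ and $\hat L(\lambda)=T_\lambda T_{-\lambda}^\top Q$.
Then
\begin{equation}\label{eq:reflect}
L(-\lambda)=L(\lambda)^\top,\qquad \hat L(-\lambda)=Q^{-1}\hat L(\lambda)^\top Q.
\end{equation}
The gradient of $f=\tr L(\lambda)^k/k$ is $\lambda G_\lambda-\lambda G_{-\lambda}$ with $G_\lambda=L(\lambda)^{k-1}T_{-\lambda}^\top Q$.
Define $G'_\mu$ in the same way for $g=\tr L(\mu)^l/l$.
Expanding $T_\lambda$ and $T_\mu$ gives
\[
\begin{aligned}
(\mu-\lambda)\tr(\varXi[G_\lambda,G'_\mu])
&=\tr(G_\lambda T_\lambda G'_\mu T_\mu)-\tr(T_\lambda G_\lambda T_\mu G'_\mu)\\
&=\tr\bigl(L(\lambda)^kL(\mu)^l\bigr)-\tr\bigl(\hat L(\lambda)^k\hat L(\mu)^l\bigr).
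\end{aligned}
\]
By~\eqref{eq:reflect}, the last expression is unchanged under $(\lambda,\mu)\mapsto(-\lambda,-\mu)$.
Hence $\lambda\mu\tr(\varXi[G_\lambda,G'_\mu])$ changes sign.
The bracket $\{f,g\}$ is the sum of this quantity over the four pairs $(\pm\lambda,\pm\mu)$, so it vanishes.
Since $\tr L(\lambda)=\tr Q-2\lambda^2H$, all these functions are first integrals.

\textit{Step 2: Independence.}
Let $Q=\diag(q_1,\dots,q_n)=Q_1\oplus Q_2$ have distinct entries, with $Q_1$ of order $p$.
Our functions are analytic on the cotangent bundle of the whole Grassmann manifold, which is connected.
It suffices to prove independence on the fiber $\varXi=\left[\begin{smallmatrix}0&Y\\0&0\end{smallmatrix}\right]$, where the columns of $Y$ are numbered $p+1,\dots,n$.
A Schur complement gives
\[
\det(z-L(\lambda))=\det(z-Q)\,\det\bigl(I+\lambda^2z(z-Q_2)^{-1}Y^\top Q_1(z-Q_1)^{-1}Y\bigr).
\]
By the Cauchy--Binet formula, the coefficient of $\lambda^{2k}$ at $z=q_m$ is
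\[
F_{k,m}=q_m^k\sum_{|\mathcal I|=|\mathcal J|=k}\ \prod_{i\in\mathcal I}q_i\prod_{l\notin\mathcal I\cup\mathcal J}(q_m-q_l)\,\det(Y_{\mathcal I\mathcal J})^2 .
\]
A minor occurs with a nonzero coefficient exactly when $m\in\mathcal I\cup\mathcal J$.
Take $1\le k\le\min(p,n-p)$, and either $k<m\le p$ or $p+k\le m\le n$.
Substitute $\delta^{i+j}Y_{ij}$ for $Y_{ij}$.
The term of lowest order in $\delta$ is then a single squared minor.
It is the leading minor of order $k-1$, bordered by the row and column of the entry $(m,p+k)$ in the first case and of the entry $(k,m)$ in the second.
Every entry of $Y$ occurs exactly once as such a corner.
Each bordered minor is affine in its corner, with the leading minor as coefficient, and otherwise involves only entries with smaller $i+j$.
Their Jacobian matrix is thus triangular and generically nonsingular.
The lowest terms, and hence the $p(n-p)$ functions $F_{k,m}$, are independent.

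\textit{Step 3: Repeated eigenvalues.}
Apply Lemma~\ref{lem:limit} to $Q+\eps\diag(1,\dots,n)$.
The limit field is generated by the lowest coefficients in $\eps$ of polynomials in $\eps$ and the first integrals.
These coefficients are polynomials in $\varXi$, and the argument works over $\R$.
\end{proof}

\subsection{The Four Integrable Families}\label{sec:four}

\begin{proposition}\label{prop:positive}
In cases \textup{(a)--(d)} of Theorem~\ref{thm:main}, the flow is completely integrable.
\end{proposition}

\begin{proof}
In case (a), divide $P$ and $Q$ by $P$.
The manifold covers its quotient, and Theorem~\ref{thm:quotient} applies.
In case (d), rotations of a two-dimensional eigenspace of $Q$ act from the left and $\mathrm{SO}(2)$ acts from the right.
Their two momenta and $H$ are independent and commute.

In cases (b) and (c), a group of isometries acts transitively from the left.
Let $\mathcal O$ be the coadjoint orbit of a generic value of its momentum map.
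It suffices to find a commutative field $\mathcal Z\ni H$ of invariant functions of transcendence degree
\begin{equation}\label{eq:count}
\dim\Gq(P,Q)-\tfrac12\dim\mathcal O .
\end{equation}
Indeed, adjoining the momentum map gives a field $\mathcal F$ whose degree is larger by $\dim\mathcal O$.

Let $\varrho=+1$.
If $p=n$, then $V=0$, and the substitution $X\mapsto Q^{1/2}X$ replaces $Q$ by $I_n$.
We may thus take $Q=I_n$ and $P=\diag(a_1,\dots,a_p)$.
Complete $XP^{-1/2}$ to a complex orthogonal matrix $R$, and put
\[
m=R^\top(VX^\top-XV^\top+2XWX^\top)R,\qquad A=\diag(a_1,\dots,a_n),\qquad a_i=\tfrac1{2\beta}\ \ (i>p).
\]
The matrix $m$ is the angular momentum in the moving frame, and~\eqref{eq:H} becomes
\[
H=\frac1{4\beta}\sum_{i<j}\frac{m_{ij}^2}{a_ia_j}.
\]
This is a multiple of the coefficient of $\lambda^2$ in $\det(A+\lambda m)$.
When $a_1,\dots,a_p,1/(2\beta)$ are distinct, the coefficients of the polynomials $\tr(A+\lambda m)^k$ commute and generate a field of degree~\eqref{eq:count}; see~\cite[Thms.~1 and~3]{DGJ} and~\cite{Mykytyuk}.

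Let $\varrho=-1$ and $p=n$.
Then $H=\tr(W^2)/(2\beta)$, and $\dot W=[W^2,P^{-1}]/\beta$ is the Bloch--Iserles equation on the dual of the symplectic Lie algebra.
When $P$ has simple eigenvalues, the coefficients of $\tr(W+\lambda P^{-1})^k$ commute and generate a field of degree~\eqref{eq:count}~\cite{BBIMR}.

For either sign, a congruence identifies the manifolds for nearby $P$ with one fixed manifold.
Lemma~\ref{lem:limit} then removes the assumption on the eigenvalues.
\end{proof}

\section{Obstructions for Nonscalar \texorpdfstring{$P$}{P}}\label{sec:nonscalar}

In this section the flow is linearized along a conic, and Lemma~\ref{lem:residue} is applied at its points at infinity.

\subsection{Conic Geodesics}

Let $D=\diag(q_1,q_2)$ be nonsingular with $q_1\ne q_2$.
Define
\[
\dot\phi=\omega,\qquad\omega^2=q_1\cos^2\phi+q_2\sin^2\phi,\qquad
x=\frac1\omega\begin{bmatrix}\cos\phi\\ \sin\phi\end{bmatrix},\qquad
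v=\begin{bmatrix}-\sin\phi\\ \cos\phi\end{bmatrix}.
\]
Then $x^\top Dx=v\cdot v=1$ and $x\cdot v=0$.
With $b=x^\top Dv$ and $\kappa=v^\top Dv-b^2$, we have
\begin{equation}\label{eq:conic}
\dot x=v-bx,\qquad \dot v=bv-Dx,\qquad b=\dot\omega/\omega,\qquad \kappa=q_1q_2/\omega^2 .
\end{equation}
The functions $\cos\phi$, $\sin\phi$, and $\omega/\sqrt{q_1}$ are the Jacobi functions $\mathrm{cn}$, $\mathrm{sn}$, and $\mathrm{dn}$ of $\sqrt{q_1}\,t$, with squared modulus $1-q_2/q_1\ne0,1$.
They live on an elliptic curve $\mathcal E$ and have the same simple poles, and the zeros of $\omega$ are simple.
Shift the point under study to $t=0$.
At a zero of $\omega$, the vector $v$ is holomorphic and
\begin{equation}\label{eq:zero}
x=x_0/t+O(1),\qquad b=1/t+O(1),\qquad\kappa=-1/t^2+O(1/t).
\end{equation}
At a pole of $\omega$, the functions $x$ and $\kappa$ are holomorphic, $v$ has a simple pole, and $b=-1/t+O(1)$.
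We let $S$ be the set of these zeros and poles.

\subsection{The Skew-Symmetric Case}

\begin{proposition}\label{prop:skew}
Every skew-symmetric pair with $p<n$ is obstructed.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce} and the real normal form of a skew-symmetric matrix, we may take $P=J_2$ and $Q=\left[\begin{smallmatrix}0&D\\-D&0\end{smallmatrix}\right]$.
Changing the signs of basis vectors gives $q_1>0>q_2$.
Consider
\[
X=x_+\oplus x_-,\qquad V=v_+\oplus v_-,\qquad W=\begin{bmatrix}0&w\\w&0\end{bmatrix},
\]
with $x_\pm,v_\pm\in\CC^2$.
Put $b_\pm=x_\mp^\top Dv_\pm$ and $h_\pm=v_\pm\cdot v_\pm$, so that $P^{-1}C=\diag(b_+,b_-)$.
The system~\eqref{eq:ode} preserves this form and reads
\[
\begin{aligned}
\dot x_\pm&=v_\pm-(b_\pm\pm w/\beta)x_\pm,\qquad\qquad \dot w=(h_--h_+)/2,\\
\dot v_\pm&=(b_\pm\pm w/\beta)v_\pm\pm2wD(v_\mp-b_\mp x_\mp)-h_\pm Dx_\mp .
\end{aligned}
\]
It follows that $\dot h_\pm=\pm2w\bigl(h_\pm/\beta+2v_+^\top Dv_--2b_+b_-\bigr)$.
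By~\eqref{eq:conic}, one solution is $x_\pm=x$, $v_\pm=v$, $w=0$.
Along it, the variation of $w$ satisfies the Lam\'e equation
\begin{equation}\label{eq:lame}
\ddot w+(2/\beta+4\kappa)\,w=0 .
\end{equation}
The equation is singular only at the zeros of $\omega$.
By~\eqref{eq:zero}, its exponents there are $(1\pm\sqrt{17})/2$.
Lemma~\ref{lem:residue} applies with any $\chi$ such that $\chi(1)=1$ and $\chi(\sqrt{17})=0$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $\varrho=-1$ and $p<n$.
Some real geodesic of $g^\beta$ leaves every bounded set in finite time.
Along it, some Jacobi field cannot be obtained from meromorphic functions of $t\in\CC$ by algebraic operations, integration, and exponentiation.
\end{corollary}

\begin{proof}
The reductions in the preceding proof can be made over $\R$.
Since $q_1>0>q_2$, the solution with $\phi(0)=0$ is real and reaches a zero of $\omega$ in finite time.
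The variation of $w=\beta x_+^\top D\dot x_-$ is a linear combination of the entries of a Jacobi field and its derivative, with meromorphic coefficients.
If all Jacobi fields had the stated form, the Galois group of~\eqref{eq:lame} over the meromorphic functions on $\CC$ would be virtually solvable~\cite[Thm.~1.43]{vdPS}.
Commutators of loops in $\mathcal E\setminus S$ lift to closed paths in the $t$-plane.
This Galois group therefore contains the commutator subgroup of the monodromy group, which is not virtually solvable.
\end{proof}

Jacobi fields are the derivatives of a geodesic with respect to its initial data.
Corollary~\ref{cor:exp} thus excludes every formula of the kind known on the Stiefel manifold, even if elliptic functions of $t$ and integrals are allowed.

\subsection{The Symmetric Case}

Here the exponents depend on a ratio of two eigenvalues of $P$.
An arithmetic fact shows that no ratio is exceptional.

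\begin{lemma}\label{lem:arith}
For $r<0$, the numbers $9-8r$ and $9-8/r$ are not both squares of rational numbers.
\end{lemma}

\begin{proof}
Suppose that they are, and put $x=-72r>0$.
Then $x+81$ and $x(x+64)$ are rational squares, so $x$ belongs to a rational point of
\[
E:\ y^2=x(x+64)(x+81).
\]
We use the $2$-descent map~\cite[Prop.~X.1.4]{Silverman}.
It embeds $E(\QQ)/2E(\QQ)$ by sending a point with $y\ne0$ to the classes of $(x,x+64,x+81)$ modulo squares.
The differences of the roots are $2^6$, $3^4$, and $17$, and $x+81>0$.
The image therefore has the form $(d\,3^i,d\,17^j,3^i17^j)$ with $d\in\{\pm1,\pm2\}$ and $i,j\in\{0,1\}$.

In $\QQ_{17}$, either $x\equiv4\pmod{17}$ or $(x+64)(x+81)$ is a square.
In both cases $x$ is a square.
Since $-1$ and $2$ are squares modulo $17$ and $3$ is not, $i=0$.
In $\QQ_3$, either $x\equiv0\pmod3$ or $x(x+81)$ is a square.
In both cases $x+64$ is a square.
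Since $17$ is not a square modulo $3$, the value of $d$ determines $j$.
At most four classes remain.

If $E(\QQ)$ were infinite, there would be at least eight classes, each containing a point with $y\neq0$.
So $E(\QQ)$ is finite and injects into $E(\mathbb F_5)$~\cite[Sec.~VII.3]{Silverman}, which has eight points.
The point at infinity and the points with $x=0,-64,-81,\pm72$ are eight rational points.
Hence $x=72$ and $9-8r=17$, which is not a square.
\end{proof}

\begin{proposition}\label{prop:sym}
A symmetric pair with $p<n$ is obstructed if neither $P$ nor $Q$ is scalar.
\end{proposition}

\begin{proof}
Choose two distinct eigenvalues of $P$ and let $r$ be their ratio.
By Lemma~\ref{lem:arith}, they can be ordered so that either $r>1$, or $r<0$ and $\sqrt{9-8r}\notin\QQ$.
By Lemma~\ref{lem:reduce}, we may take $P=\diag(1,1/r)$ and $Q=D\oplus q_3$ with $q_1\ne q_2$.
With $\tau^2=1/(rq_3)$, one solution is $X=x\oplus\tau$, $V=v\oplus0$, $W=0$.
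We vary its off-diagonal blocks,
\[
X=\begin{bmatrix}x&\alpha\\ *&\tau\end{bmatrix},\qquad
V=\begin{bmatrix}v&\sigma v\\ \zeta&0\end{bmatrix},\qquad W=wJ_2 .
\]
The linearized constraints determine the entry $*$, force the form $\sigma v$, and give $\tau\zeta=-\alpha\cdot v$.
To first order, $(V^\top V)_{12}=\sigma$, $C_{12}=b\sigma$, and $C_{21}=v^\top(D-q_3I)\alpha$.
The second columns of~\eqref{eq:ode} give
\begin{equation}\label{eq:nve}
\begin{aligned}
\dot w&=\tfrac12(1-r)\sigma,\\
\dot\sigma&=-b\sigma+(r/\beta-2\kappa)w+r\,v^\top(D-q_3I)\alpha,\\
\dot\alpha&=\sigma\dot x+wx/\beta .
\end{aligned}
\end{equation}
At a pole of $\omega$, only the second row is singular.
Its pole is simple, and the residue matrix has eigenvalues $0,0,0,1$.

At a zero of $\omega$, put $l=(D-q_3I)v(0)$.
The identity $v^\top(D-q_3I)x=b$ gives $l\cdot x_0=1$.
By~\eqref{eq:zero}, the vector $y=(w,t\sigma,t^2\alpha)$ satisfies $t\dot y=(R+O(t))y$ with
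\[
R=\begin{bmatrix}0&(1-r)/2&0\\ 2&0&r\,l^\top\\ 0&-x_0&2I_2\end{bmatrix},
\qquad
\det(kI-R)=(k-1)(k-2)(k^2-k+2r-2).
\]
The exponents are $1$, $2$, and $(1\pm\sqrt{9-8r})/2$.
Apply Lemma~\ref{lem:residue} to the space of $w$-components of solutions of~\eqref{eq:nve}.
For $r>1$, all four exponents have positive real part, and we take $\chi=\mathrm{Re}$.
For $r<0$, we take $\chi$ with $\chi(\sqrt{9-8r})=0$.
\end{proof}

\section{Obstructions for Scalar \texorpdfstring{$P$}{P}}\label{sec:scalar}

For scalar $P$, the conics are horizontal, and Theorem~\ref{thm:quotient} suggests looking for obstructions along geodesics with $W\ne0$.

\subsection{The Moving Frame}

Let $P=I_p$ and let $Q$ be diagonal.
Write $H=H_0+H_1$ for the two terms of~\eqref{eq:H}, and put $U=Q^{1/2}X$ and $Y=Q^{-1/2}V$.
Then $U^\top U=I_p$, $U^\top Y=0$, and $C=U^\top QY$.
Setting $1/\beta=0$ in~\eqref{eq:ode} gives the flow of $H_0$,
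\begin{equation}\label{eq:frame}
\dot U=QY-UC,\qquad \dot Y=YC^\top-2\dot UW-UY^\top QY,\qquad\dot W=0 .
\end{equation}
The flow of $H_1$ multiplies $U$ and $Y$ from the right by $\exp(tW/\beta)$.
It is defined for all complex $t$ and commutes with~\eqref{eq:frame}.
Below, dots refer to~\eqref{eq:frame}.
The momentum map for rotations of $U$ from the left satisfies
\begin{equation}\label{eq:M}
M=YU^\top-UY^\top+2UWU^\top,\qquad \dot M=[YY^\top,Q].
\end{equation}

If $p=n-1$, complete $U$ to $[U,\nu]\in\mathrm{SO}(n,\CC)$, and write $Y=\nu\xi^\top$ and $\La=\nu^\top Q\nu$.
Then $h=2H_0=\La\,\xi\cdot\xi$ is constant, $M\nu=-U\xi$, and
\begin{equation}\label{eq:sphere}
\dot U=\La\nu\xi^\top,\qquad\dot\nu=\La M\nu,\qquad
\dot\xi=(\xi\cdot\xi)U^\top Q\nu+2\La W\xi,\qquad
\dot M=\frac h\La[\nu\nu^\top,Q].
\end{equation}
For $n=3$ we write $2W=sJ$.
Then $M$ is the cross product with $\mu=U\xi\times\nu+s\nu$.

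\subsection{Three Distinct Eigenvalues}

\begin{proposition}\label{prop:three}
The pair $(I_2,Q)$ is obstructed if $Q$ has order three and distinct eigenvalues.
\end{proposition}

\begin{proof}
\textit{Step 1: Orbits with two periods.}
Let $\mathcal N$ be the hypersurface $\xi_2=i\xi_1$, restricted to $s\xi_1\La\ne0$.
It is an open part of the level set $H_0=0$, and $\dd H_0\neq0$ on it.
By~\eqref{eq:sphere}, the vectors $\mu$ and $U(1,i)^\top$ are constant along the orbits in $\mathcal N$.
The vector $k=\mu/s$ satisfies $k\cdot k=k\cdot\nu=1$.
Hence $y=\nu(0)-k\ne0$ satisfies $y\cdot y=k\cdot y=0$, and $k\times y=\pm iy$.
The solution is $\nu=k+\zeta y$, where
\[
\dot\zeta=\pm is\zeta\La,\qquad\La=\lambda_0+2\lambda_1\zeta+\lambda_2\zeta^2,\qquad
(\lambda_0,\lambda_1,\lambda_2)=(k^\top Qk,\ k^\top Qy,\ y^\top Qy).
\]
The vectors $\nu$ and $U(1,i)^\top$ determine $U$, and $\xi=-U^\top M\nu$.
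Every loop in the $\zeta$-plane that avoids the zeros of $\zeta\La$ thus gives a return path.
For generic $k$, loops around $0$ and around a root of $\La$ take the times
\[
T_1=\pm\frac{2\pi}{s\lambda_0},\qquad
T_2=-\frac{T_1}2\biggl(1+\frac{\lambda_1}{\sqrt{\lambda_1^2-\lambda_0\lambda_2}}\biggr).
\]

\textit{Step 2: The periods do not commute.}
Since $k$ determines the direction of $y$, the products $sT_1$ and $sT_2$ are algebraic functions on the sphere $k\cdot k=1$.
They determine $\lambda_0$ and
\[
\frac{\lambda_1^2}{\lambda_2}-\lambda_0=\frac{y^\top\mathrm{adj}(Q)\,y}{y^\top Qy},
\]
where we used $\lambda_0\lambda_2-\lambda_1^2=(k\times y)^\top\mathrm{adj}(Q)(k\times y)$.
The right side is not constant on the cone $y\cdot y=0$, because $I_3$, $Q$, and $\mathrm{adj}(Q)$ are linearly independent.
Moving $k$ along $y$ leaves it fixed and changes $\lambda_0$.
So $sT_1$ and $sT_2$ are independent.
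Regard $T_1$ and $T_2$ as local functions of $\mu$.
The spheres $\mu\cdot\mu=s^2$ are two-dimensional symplectic leaves, and therefore $\{T_1,T_2\}\ne0$ for generic $k$.
Since $(2\pi\QQ)^2$ is Zariski dense in $\CC^2$, we can choose such a $k$ with $sT_j/(2\beta)\in2\pi\QQ$ for $j=1,2$.
Fix a corresponding point $z_0\in\mathcal N$.

\textit{Step 3: The monodromy of $H_0$.}
Let $I+N_j$ be the monodromy along the $j$th loop, $\varOmega$ the symplectic form, and $\mathsf X_0$ the vector field of $H_0$ at $z_0$.
Every nearby $z\in\mathcal N$ returns to itself at time $T_j(z)$.
Hence
\[
N_j\delta=-\dd T_j(\delta)\,\mathsf X_0\quad\text{for all }\delta\text{ tangent to }\mathcal N,\qquad N_j\mathsf X_0=0 .
\]
Choose $\eta$ with $\varOmega(\eta,\mathsf X_0)=1$.
The monodromy preserves $\dd H_0$, so $N_j\eta$ is tangent to $\mathcal N$.
It also preserves $\varOmega$, which gives $\varOmega(N_j\eta,\delta)=\dd T_j(\delta)$ for all tangent $\delta$.
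Thus $N_j\eta$ is the Hamiltonian vector of $T_j$ modulo $\mathsf X_0$, and
\[
(N_1N_2-N_2N_1)\eta=\pm2\{T_1,T_2\}\,\mathsf X_0\ne0 .
\]
The same computation applies to the loops traversed $d$ times, with periods $dT_j$.
So the $d$th powers of the two monodromies do not commute for any $d\ge1$.

\textit{Step 4: The monodromy of $H$.}
For sufficiently divisible $d$, the flow of $H_1$ over the time $dT_j$ fixes $z_0$.
The iterated loops are then return paths for $H$.
Their monodromies are those of $H_0$ multiplied by differentials of the flow of $H_1$.
These differentials commute with each other and with the monodromy of $H_0$.
We obtain two elements of the monodromy group of $H$ whose powers with a common positive exponent never commute.
The group is therefore not virtually abelian.
\end{proof}

\subsection{Two Distinct Eigenvalues}

Let $Q=\diag(1,1,1+\theta,q)$ with $\theta\ne0,-1$ and $q\in\{1,1+\theta\}$, and let $p\in\{2,3\}$.
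We linearize along solutions of the leading $3\times2$ block, which is the integrable case (d), embedded as in Lemma~\ref{lem:reduce}.
For such a solution, put $e=e_3$ and
\[
c=e\cdot\nu,\qquad a=U^\top e,\qquad\rho=a\cdot a=1-c^2,\qquad u=a\cdot\xi,\qquad j=a\wedge\xi .
\]
Then $\La=1+\theta c^2$ and $U^\top Q\nu=\theta ca$.
The quantities $h$, $s$, and $\ell=e\cdot\mu$ are constant, and
\begin{equation}\label{eq:base}
\begin{gathered}
\dot c=-\La u,\qquad\dot a=\La c\,\xi,\qquad\dot\xi=\theta c(\xi\cdot\xi)a+s\La J\xi,\\
j=\ell-sc,\qquad\La(u^2+j^2)=h\rho .
\end{gathered}
\end{equation}
We let $(h,\ell,s)$ depend polynomially on a small parameter $\eps$ and use $c$ as the independent variable.
Let $\mathcal C$ be the Riemann surface of the functions $u|_{\eps=0}$, $\sqrt\La$, and $\sqrt\rho$ of $c$, with their zeros and poles removed.
On compact subsets of $\mathcal C$, the function $u$ is holomorphic in $\eps$ near $0$.

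\begin{lemma}\label{lem:small}
Let $y_1,y_2$ be linear forms in the variations, with coefficients rational in the phase variables, $\sqrt\La$, and $\sqrt\rho$.
Suppose that, on a monodromy-invariant space of solutions of the linearization of~\eqref{eq:frame}, they are not both zero and satisfy
\[
\begin{bmatrix}\dot y_1\\ \dot y_2\end{bmatrix}
=\biggl(\eps\begin{bmatrix}0&f_1\\ f_2&0\end{bmatrix}+O(\eps^2)\biggr)\begin{bmatrix}y_1\\y_2\end{bmatrix},
\]
with coefficients holomorphic in $\eps$ and on $\mathcal C$.
If no nontrivial linear combination of $f_1\dd t$ and $f_2\dd t$ is exact on $\mathcal C$ at $\eps=0$, then $(I_p,Q)$ is obstructed.
\end{lemma}

\begin{proof}
Choose two loops in $\mathcal C$, with a common base point, on which the periods of $f_1\dd t$ and $f_2\dd t$ have a determinant $\varDelta\ne0$.
The monodromies of the displayed system are $A_i=I+\eps R_i+O(\eps^2)$, where $[R_1,R_2]=\pm\diag(\varDelta,-\varDelta)$.
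Hence
\[
\det(A_1^dA_2^d-A_2^dA_1^d)=-d^4\eps^4\varDelta^2+O(\eps^5).
\]
For all but countably many small $\eps$, this is nonzero for every $d\ge1$.
Then $A_1^d$ and $A_2^d$ have no common eigenvector.
Neither the group generated by $A_1$ and $A_2$ nor its commutator subgroup $G$ is virtually solvable.

For $\rho\ne0$, the values $(c,u,j,s)$ determine a point of the $3\times2$ system up to a unique rotation about $e$ and a unique rotation from the right.
These rotations form an abelian group of symmetries.
Along any product of commutators of the two loops, the solution therefore returns to its initial point, and the elapsed time is zero.
Such paths are return paths for both $H_0$ and $H$, with the same monodromy.
The image of $(y_1,y_2)$ is a nonzero $G$-invariant subspace, so it is all of $\CC^2$.
Thus $G$ is a quotient of a subgroup of the monodromy group of $H$.
\end{proof}

\begin{proposition}\label{prop:two}
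The pair $(I_p,Q)$ above is obstructed for both values of $p$ and both values of $q$.
\end{proposition}

\begin{proof}
Let $m\in\CC^3$ be the variation of $Me_4$, and put $\nu_\perp=\nu-ce$.
The vector $(qI-Q)\nu$ equals $-\theta ce$ for $q=1$ and $\theta\nu_\perp$ for $q=1+\theta$.

\textit{Part 1: $p=3$.}
Let $z$ be the variation of $e_4\cdot\nu$.
The values of $(z,m)$ at one time are arbitrary, and~\eqref{eq:sphere} gives
\begin{equation}\label{eq:column}
\dot z=-\La\,m\cdot\nu,\qquad\dot m=\frac{hz}\La(qI-Q)\nu .
\end{equation}

Let $q=1$ and $(h,\ell,s)=(\eps^2,1,1)$.
On the invariant space $m\in\CC e$, the forms $y_1=z$ and $y_2=e\cdot m/\eps$ satisfy the system of Lemma~\ref{lem:small} with $f_1=-\La c$ and $f_2=-\theta c/\La$.
At $\eps=0$ we have $\dd t=\pm i\,\dd c/(\La(1-c))$.
Up to constant factors, the two differentials are
\[
\frac{c\,\dd c}{1-c}\qquad\text{and}\qquad
\frac{c\,\dd c}{\La^2(1-c)}=\frac{\dd c}{2\theta\La(1-c)^2}-\dd\biggl(\frac1{2\theta\La(1-c)}\biggr).
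\]
The first has a nonzero residue at $c=1$, and only the second has nonzero residues at the zeros of $\La$.
The lemma applies.

Let $q=1+\theta$ and $(h,\ell,s)=(\eps^2,0,1)$.
Put $m_0=Me$.
Since $\ell=0$, we have $M=m_0e^\top-em_0^\top$ with $m_0\neq0$, and $\dot\nu_\perp=\La c\,m_0$.
The pair $(c,m_0)$ solves~\eqref{eq:column}.
On the invariant space $m\cdot e=0$, define
\[
y_1=(cm-zm_0)\wedge\nu_\perp,\qquad y_2=m\wedge m_0/\eps,
\]
with wedge products in the plane $e^\perp$.
The derivative of $cm-zm_0$ is $\La((m\cdot\nu)m_0-(m_0\cdot\nu)m)$, whose wedge product with $\nu_\perp$ is $-\La\rho\,m\wedge m_0$ by~\eqref{eq:plane}.
This gives $f_1=\La(2c^2-1)$, and~\eqref{eq:column} gives $f_2=\theta/\La$.
The differentials are multiples of $(2c^2-1)\dd c/c$ and $\dd c/(c\La^2)$.
The first has a nonzero residue at $0$ and none at the zeros of $\La$, where the second has residue $-1/2$.
The lemma applies again.

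\textit{Part 2: $p=2$.}
Let $\varphi^\top$ and $\psi^\top$ be the variations of the last rows of $U$ and $Y$, which are unconstrained.
By~\eqref{eq:frame} and~\eqref{eq:M},
\begin{equation}\label{eq:row}
\begin{gathered}
\dot\varphi=q\psi-\theta c(a\cdot\varphi)\xi,\qquad
\dot\psi=\theta c(\xi\cdot\psi)a+sJ\dot\varphi-\La(\xi\cdot\varphi)\xi,\\
m=(\xi\cdot\varphi)\nu-U(\psi-sJ\varphi),\qquad\dot m=(\xi\cdot\psi)(qI-Q)\nu .
\end{gathered}
\end{equation}
Take $(h,\ell,s)=(1,\eps,\eps)$.
At $\eps=0$, the surface $\mathcal C$ covers the punctured elliptic curve $\dot c^2=\La(1-c^2)$, and exactness can be tested on that curve.
The form $\dd t$ is holomorphic on its compactification and hence not exact.
The form $c\,\dd t$ has nonzero residues at the two points at infinity.

Let $q=1$.
On the invariant space $m=we$, we have $\xi\cdot\varphi=cw$ and $\psi=sJ\varphi-wa$.
With $\sigma=\xi\wedge\varphi$, it follows that $\xi\cdot\psi=-s\sigma-uw$ and $\xi\wedge\psi=\ell w$.
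Equations~\eqref{eq:plane}, \eqref{eq:base}, and~\eqref{eq:row} yield
\[
\dot w=\theta cu\,w+s\theta c\,\sigma,\qquad
\dot\sigma=\theta cu\,\sigma+\bigl(\ell\La-sc(1+2\theta c^2)\bigr)w .
\]
Since $\dot\La=-2\theta cu\La$, the forms $y_1=\sqrt\La\,w$ and $y_2=\sqrt\La\,\sigma$ give $f_1=\theta c$ and $f_2=\La-c(1+2\theta c^2)$.
The involution $(c,\dot c)\mapsto(-c,-\dot c)$ has no fixed points and preserves $\dd t$.
The invariant parts of $f_1\dd t$ and $f_2\dd t$ are $0$ and $\La\,\dd t$.
The latter is not exact, since an invariant primitive would have a single simple pole on the quotient elliptic curve.
As $c\,\dd t$ is not exact either, the lemma applies.

Let $q=1+\theta$.
The invariant space $m\cdot e=0$ contains the solution $(\varphi,\psi)=(a,c\xi)$, on which $w=a\wedge\varphi$ and $\sigma=\xi\wedge\psi$ vanish.
To compute $\dot w$ and $\dot\sigma$ at a given time, we may subtract a multiple of this solution and assume $a\cdot\varphi=0$, that is, $\varphi=wJa/\rho$.
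The condition $m\cdot e=0$ and~\eqref{eq:plane} then give
\[
a\cdot\psi=(\ell c-s)w/\rho,\qquad u\,a\wedge\psi=\rho\sigma+j\,a\cdot\psi .
\]
Using $q-\La=\theta\rho$ and $\rho\,\xi\cdot\psi=u\,a\cdot\psi+j\,a\wedge\psi$, we obtain from~\eqref{eq:base} and~\eqref{eq:row} that
\[
\dot w=\frac{\La cu}\rho\,w+q\,a\wedge\psi,\qquad
\dot\sigma=\theta cu\,\sigma+s\theta\,(u\,a\cdot\psi+j\,a\wedge\psi).
\]
Choose the branches so that $u\sqrt\La=\sqrt\rho+O(\eps^2)$.
Since $\dot\rho=2\La cu$ and $j=O(\eps)$, the forms $y_1=w/\sqrt\rho$ and $y_2=\sqrt\La\,\sigma/\eps$ give $f_1=q$ and $f_2=\theta(c-1)$.
No nontrivial combination of $\dd t$ and $c\,\dd t$ is exact, so the lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:positive} covers cases (a)--(d).
In every other case, $2\le p<n$ and $Q$ is not scalar, and by Lemma~\ref{lem:AZ} it suffices to show that the pair is obstructed.
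Propositions~\ref{prop:skew} and~\ref{prop:sym} do so when $P$ is not scalar.

Let $P$ be scalar.
If $Q$ has at least three distinct eigenvalues, use Proposition~\ref{prop:three} and Lemma~\ref{lem:reduce}.
Otherwise $n\ge4$, because case (d) is excluded.
Choose four eigenvalues of $Q$, counted with multiplicity, that are not all equal.
After ordering and scaling, they are $(1,1,1+\theta,q)$ with $q\in\{1,1+\theta\}$.
Apply Lemma~\ref{lem:reduce} and Proposition~\ref{prop:two}, with two columns if $p\le n-2$ and with three if $p=n-1$.
\end{proof}

\section{Conclusions and Perspectives}\label{sec:conclusion}

The geodesic flow of the canonical-like metric is integrable for exactly four families of admissible pairs, and no choice of $\beta$ adds to them.
The remaining pairs include every symplectic Stiefel manifold with $p<n$ and the three test configurations of~\cite{PG}.
For these, the lack of a geodesic formula reflects a property of the metric.
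When $P$ is scalar, all the obstructions come from the vertical momentum $W$ and disappear on the quotient.

Two questions are not settled here.
First, Theorem~\ref{thm:main} concerns first integrals and symmetries that are meromorphic on the complexified phase space, which includes all rational ones.
It does not exclude first integrals that are only smooth, and it does not decide whether the real flow has positive entropy.
Second, the curve $\det(zI_n-L(\lambda))=0$ should lead to theta-function formulas for the geodesics of the quotient.
We have not derived such formulas or studied their numerical cost.

\end{document}
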